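# ON EXACT PENALIZATION FOR SMOOTH OBJECTIVES: AN AVERAGED METRIC CONDITION AND ITS EXCEPTIONAL POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the constraint systems in $\mathbb R^n$ whose penalty function is exact for every $C^\infty$ objective. For arbitrary closed sets and continuous penalty terms, we show that this property is equivalent to an averaged metric inequality, except at isolated points. For semialgebraic data, exactness at every feasible point for polynomial objectives already forces this inequality outside a finite set. We determine all the exceptional points for one analytic constraint with nonzero Hessian, when the corank is at most two or the cubic term on the kernel is nondegenerate. In corank two they are certain real forms of the simple singularities $D_k,E_6,E_7,E_8$. It follows that, for every even $k\ge2$, exactness for all $C^{k+2}$ objectives is a strictly weaker constraint qualification than exactness for all $C^k$ objectives.

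**Keywords:** metric conditions · constraint qualifications · exact penalization · simple singularities

**Mathematics Subject Classification (2020):** 90C30 · 90C46 · 49J53 · 14P15

## 1 Introduction and preliminaries

Suppose that a new constraint is added to an optimization problem and then moved into the objective as a penalty term. What must the constraints satisfy for this operation to be exact, whatever the objective? Durea, Maxim and Strugariu [8, Theorem 4.4] showed that, for Lipschitz objectives, it is enough to link the old set $M_1$ and the new set $M_2$ by the metric inequality
$$d(x,M_1\cap M_2)\le\mu\, d(x,M_2)\quad\text{for }x\in M_1\text{ near }\bar x. \tag{1.1}$$
For this class the inequality is also necessary, as the objective $-d(\cdot,M_1\cap M_2)$ shows (see [6, Corollary 2.9]).

In nonlinear programming, however, objectives are usually smooth or even polynomial, and this test is no longer available. The usual sufficient conditions, from the Mangasarian–Fromovitz condition to pseudonormality [3] and relaxed quasinormality [1], imply a linear error bound and so take no advantage of smoothness. The characterization by calmness [5] concerns one objective at a time. We look for what the constraints alone must satisfy, as Gould and Tolle [12] did for the multiplier rule. The answer turns out to have a metric part and an algebraic part.

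The second section examines a single constraint and isolates the difficult case. The third section gives the metric part, for arbitrary closed sets. Exactness for all $C^\infty$ objectives at a point forces an averaged form of (1.1) at all the other nearby feasible points. This form, in turn, gives exactness for all objectives with Lipschitz gradient. Hence higher smoothness can help only at isolated points.

The fourth section studies these exceptional points. For analytic systems whose active gradients are linearly independent away from the reference point, we reduce the question to polynomial objectives of bounded degree. The main result, Theorem 4.3, concerns one analytic constraint with nonzero semidefinite Hessian, of corank at most two or with nondegenerate cubic term. At a critical point of such a constraint, the penalty is exact for all analytic objectives if and only if no ball touches the feasible set there from outside, and we list the constraints with this property. The list contains polynomial constraints in three variables that require arbitrarily many derivatives of the objective. The last section records what remains open.

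We work in the Euclidean space $\mathbb R^n$ and write $B(x,\varepsilon)$ and $D(x,\varepsilon)$ for the open and closed balls. Let $A\subset\mathbb R^n$ be closed, let $r:A\to[0,\infty)$ be continuous, and put
$$F:=\{x\in A\mid r(x)=0\}.$$
The setting of (1.1) is $A=M_1$, $r=d(\cdot,M_2)$. We say that *the penalty is exact at $\bar x\in F$ for a class of functions* if, for every $f$ in that class having a local minimum on $F$ at $\bar x$, there is $c\ge0$ such that $f+cr$ has a local minimum on $A$ at $\bar x$. Both $c$ and the neighborhood may depend on $f$.

In proofs we take $\bar x=0$ and $f(0)=0$. Inequalities between germs hold near the origin, and $C,c$ denote positive constants that may change from line to line. The order of vanishing of an analytic germ is denoted by $\operatorname{ord}$, with $\operatorname{ord}0=\infty$. If $k$ is even and $f\in C^k$, then adding a large multiple of $\|x\|^k$ to the Taylor polynomial of degree $k-1$ gives a polynomial $P$ of degree at most $k$ with
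$$f\le P\le f+C\|x\|^k. \tag{1.2}$$
In particular, $P$ inherits a local minimum of $f$ on $F$ at $0$.

Besides the basic properties of semialgebraic sets, including semialgebraic choice [7], we use two known facts.

- *Łojasiewicz's inequality* [4]. A continuous nonnegative subanalytic germ that vanishes at most at $0$ is bounded below by $\|x\|^N$, for some integer $N\ge1$.
- *Puiseux's theorem with a parameter* [13], combined with cell decomposition. If $I$ is an open interval and $\Theta:I\times(0,1)\to\mathbb R^p$ is bounded and semialgebraic, then there are $w_0\in I$ and an integer $l\ge1$ such that $(w,\tau)\mapsto\Theta(w,\tau^l)$, $\tau>0$, extends analytically to a neighborhood of $(w_0,0)$.

## 2 Penalizing a new constraint

Suppose that the old constraints define an analytic manifold, which we identify locally with $A=\mathbb R^n$. Let the new constraint be $h\le0$ or $h=0$, where $h$ is analytic, $h\not\equiv0$ and $h(0)=0$. The penalty term is $r=h^+:=\max\{h,0\}$ or $r=|h|$, respectively.

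If $\nabla h(0)\ne0$, then $d(x,F)\le Cr(x)$ and the penalty is exact for all Lipschitz objectives. Assume therefore that $\nabla h(0)=0$, and put $H:=\nabla^2h(0)$.

Suppose first that $H(e,e)<0$ for a unit vector $e$, and take $x$ near $0$ with $h(x)>0$. On a fixed interval around $0$, the function $\tau\mapsto h(x+\tau e)+c\tau^2$ is concave, and $h(x+\tau e)$ has two zeros $\tau_1<0<\tau_2$. Choose convex weights with $\theta_1\tau_1+\theta_2\tau_2=0$. By concavity, the feasible points $y_i=x+\tau_ie$ satisfy
$$\sum_i\theta_iy_i=x,\qquad \sum_i\theta_i\|y_i-x\|^2\le c^{-1}h(x). \tag{2.1}$$
Averaging the Taylor expansions of $f(y_i)$ around $x$ gives $f(x)\ge\sum_i\theta_if(y_i)-Ch(x)$ for every $f\in C^2$. So the penalty for $h\le0$ is exact for $C^2$ objectives. Applying this to $\pm h$, we get the same conclusion for $h=0$ when $H$ is indefinite.

If $H=0$, the penalty for $h=0$ is not exact even for quadratic objectives. Indeed, take a unit vector $e$ at which the lowest-degree homogeneous part of $h$ does not vanish. For small $\varepsilon>0$, the function $\|x\|^2-(1+\varepsilon)\langle x,e\rangle^2$ is nonnegative on $F$ near $0$. It equals $-\varepsilon\tau^2$ at $\tau e$, where $r=O(|\tau|^3)$.

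The case we are interested in is that of a nonzero positive semidefinite $H$, as for
$$h(z,s,t)=z^2-s^3-t^5.$$
Here the multiplier rule fails for the $C^1$ objective $z+2\|(s,t)\|^{3/2}$. We shall see that the penalty is nevertheless exact for every $C^\infty$ objective. The following lemma allows us to neglect terms of size $\|\nabla h\|^2$.

**Lemma 2.1** *Let $f,h$ be of class $C^2$ near $0$, with $f(0)=h(0)=0$ and $\nabla h(0)=0$. If $f\ge0$ on $\{h=0\}$ and*
$$f\ge-C\big(|h|+\|\nabla h\|^2\big), \tag{2.2}$$
*then $f\ge-C'|h|$ near $0$, for some $C'>0$.*

**Proof.** Take $x$ near $0$ with $f(x)<0$, put $\sigma=\|\nabla h(x)\|$, and fix a small $\eta>0$. If $|h(x)|\ge\eta\sigma^2$, the conclusion follows from (2.2).

Otherwise $\sigma>0$, and $|h|+\|\nabla h\|^2\le C\sigma^2$ on $D(x,\sigma)$. Hence
$$-C\sigma^2\le\min_{D(x,\sigma)}f\le f(x)-\sigma\|\nabla f(x)\|+C\sigma^2,$$
so $\|\nabla f(x)\|\le C\sigma$. If $\eta$ is small enough, the intermediate value theorem along $\pm\nabla h(x)$ gives a zero $y$ of $h$ with $\|y-x\|\le2|h(x)|/\sigma\le\sigma$. Therefore
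$$0\le f(y)\le f(x)+C\sigma\|y-x\|\le f(x)+C|h(x)|.\qquad\square$$

## 3 An averaged metric condition

We return to arbitrary $A$ and $r$. Relation (2.1) suggests comparing $x$ with several feasible points at once. Put
$$\delta(x,F):=\inf\Big\{\Big\|\sum_i\theta_iy_i-x\Big\|+\sum_i\theta_i\|y_i-x\|^2\Big\},$$
where the infimum is over all finite families $y_i\in F$, $\theta_i\ge0$ with $\sum_i\theta_i=1$.

**Definition 3.1** *The averaged metric inequality holds at $\bar x\in F$ if there is $\mu>0$ such that*
$$\delta(x,F)\le\mu\, r(x)\quad\text{for }x\in A\text{ near }\bar x. \tag{3.1}$$
*We denote by $\Sigma$ the set of points of $F$ at which it fails.*

Since $d(x,\operatorname{conv}F)\le\delta(x,F)\le d(x,F)+d(x,F)^2$, condition (3.1) follows from the usual metric inequality, and the two are equivalent when $F$ is convex. The minimax theorem, applied to the unit ball and the convex hull of $\{(y-x,\|y-x\|^2)\mid y\in F\}$, gives
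$$\delta(x,F)=\max_{\|v\|\le1}\Delta(x,v),\qquad \Delta(x,v):=\min_{y\in F}\big(\langle v,y-x\rangle+\|y-x\|^2\big). \tag{3.2}$$
The last minimum is attained at the points of $F$ nearest to $x-v/2$, and $\Delta$ is continuous. Controlling smooth functions by two moments is a classical idea, which underlies Zolotarev's metrics [15]. Here it gives the following elementary fact.

**Proposition 3.2** *Suppose that (3.1) holds at $\bar x$, and let $\varepsilon>0$. There are $c>0$ and a neighborhood $U$ of $\bar x$ such that*
$$f(x)+c\,\ell\, r(x)\ge\inf_{F\cap B(\bar x,\varepsilon)}f\quad\text{for all }x\in A\cap U,$$
*whenever $\ell>0$ and $\nabla f$ is bounded by $\ell$ and $\ell$-Lipschitz on $B(\bar x,\varepsilon)$.*

**Proof.** Put $\kappa=\max\{1,2/\varepsilon\}$ and $v=\nabla f(x)/(\kappa\ell)$, and let $y$ attain $\Delta(x,v)$. If $\|x-\bar x\|<\varepsilon/4$, then $\|y-\bar x\|\le2\|x-v/2-\bar x\|<\varepsilon$. Thus, for $x\in A$ near $\bar x$,
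$$f(y)\le f(x)+\kappa\ell\,\Delta(x,v)\le f(x)+\kappa\ell\mu\, r(x).\qquad\square$$

The next result is a converse, up to isolated points. Its first part uses the classical gliding hump argument.

**Theorem 3.3** *(i) If the penalty is exact at $\bar x$ for $C^\infty$ objectives, then there is $N$ such that*
$$\|x-\bar x\|^N\delta(x,F)\le r(x)\quad\text{for }x\in A\text{ near }\bar x.$$
*In particular, $\bar x$ is not an accumulation point of $\Sigma$.*

*(ii) If $A$ and $r$ are semialgebraic, then every infinite semialgebraic subset of $\Sigma$ contains a point at which the penalty is not exact for polynomial objectives.*

**Proof.** (i) Otherwise there are $x_j\in A$ such that $\rho_j:=\|x_j\|$ satisfies
$$0<\rho_{j+1}<\rho_j/4<1/4,\qquad r(x_j)<\rho_j^{\,j}\delta_j,\qquad\text{where }\delta_j:=\delta(x_j,F).$$
By (3.2), there are $v_j\in D(0,1)$ such that
$$Q_j(y):=\langle v_j,y-x_j\rangle+\|y-x_j\|^2-\delta_j\ge0\quad\text{on }F.$$
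Take a $C^\infty$ function $\chi\ge0$ supported in $B(0,1/2)$, with $\chi(0)=1$, and put
$$f(y)=\sum_j\rho_j^{\,j/2}\,\chi\Big(\frac{y-x_j}{\rho_j}\Big)Q_j(y).$$
The terms are supported in disjoint annuli, and the derivatives of order $k$ of the $j$-th term are bounded by $C_k\rho_j^{\,j/2-k}$. So $f\in C^\infty$, $f(0)=0$ and $f\ge0$ on $F$. But for every $c>0$ and all large $j$,
$$f(x_j)+cr(x_j)\le\delta_j\big(c\rho_j^{\,j}-\rho_j^{\,j/2}\big)<0,$$
a contradiction.

(ii) After permuting coordinates, the subset contains a bounded continuous semialgebraic arc $\gamma(w)$, $w\in I$, whose first coordinate is $w$. By (3.2) and semialgebraic choice, there are semialgebraic maps $x(w,\tau)\in A$ and $v(w,\tau)\in D(0,1)$ on $I\times(0,1)$ such that
$$\|x-\gamma(w)\|<\tau,\qquad r(x)<\tau\kappa,\qquad\text{where }\kappa:=\Delta(x,v).$$
In particular, $0<\kappa\le2\tau$. Apply Puiseux's theorem to $(x,v,\kappa)$, and translate so that $w_0=0$ and $\gamma(0)=0$.

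The substitution $\tau=w^{2l}$ gives analytic germs $x(w),v(w),\kappa(w)$ with $x(0)=0$, $\kappa(0)=0$ and $\kappa(w)=\Delta(x(w),v(w))$. For $w\ne0$ we have $x(w)\in A$ and $r(x(w))<w^2\kappa(w)$. The first coordinate of $x(w)$ is $w+O(w^2)$, so there is an analytic germ $W$ on $\mathbb R^n$ with $W(x(w))=w$. Define
$$f(y)=\langle v(W(y)),\,y-x(W(y))\rangle+\|y-x(W(y))\|^2-\kappa(W(y)).$$
Then $f$ is analytic, $f(0)=0$, $f\ge0$ on $F$, and $f(x(w))=-\kappa(w)$. For even $k>\operatorname{ord}\kappa$, the polynomial $P$ in (1.2) satisfies $P(x(w))=-(1+o(1))\kappa(w)$. Hence no function $P+cr$ has a local minimum on $A$ at $0$. $\square$

**Corollary 3.4** *(i) If the penalty is exact for $C^\infty$ objectives at every point of $F$, then $\Sigma$ is locally finite. If the data are semialgebraic and the penalty is exact for polynomial objectives at every point of $F$, then $\Sigma$ is finite.*

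*(ii) Condition (3.1) holds at $\bar x$ if and only if the penalty $(x,w)\mapsto r(x)$ on $A\times\mathbb R$ is exact at $(\bar x,0)$ for $C^\infty$ objectives. For semialgebraic data, polynomial objectives suffice.*

**Proof.** Item (i) follows from Theorem 3.3, since $\Sigma$ is semialgebraic when the data are. For (ii), note that $\delta((x,w),F\times\mathbb R)=\delta(x,F)$. One implication is then Proposition 3.2. If $\bar x\in\Sigma$, the averaged inequality fails along the whole line $\{\bar x\}\times\mathbb R$. Theorem 3.3 and invariance under translations in $w$ give the other implication. $\square$

We call $\bar x$ *exceptional* if $\bar x\in\Sigma$ and yet the penalty is exact at $\bar x$ for $C^\infty$ objectives. Such a point is isolated in $\Sigma$, and its exactness is destroyed by adding one free variable.

## 4 The exceptional points

We first show that, for analytic systems which degenerate at only one point, finitely many derivatives decide the matter. Consider finitely many constraints $g_i\le0$ $(i\in I)$ and $g_i=0$ $(i\in E)$ on $A=\mathbb R^n$. Let $V(x)$ have the components $g_i(x)^+$ for $i\in I$ and $g_i(x)$ for $i\in E$, and let $r=\|V\|$.

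**Theorem 4.1** *Suppose that the $g_i$ are analytic, and that the gradients of the active constraints are linearly independent at every feasible point near $\bar x$ other than $\bar x$. Then there is an even $k$ such that exactness at $\bar x$ for polynomials of degree at most $k$, for $C^\infty$ objectives and for $C^k$ objectives are equivalent.*

**Proof.** We may discard the constraints that are inactive at $0$. For a nonempty index set $J\supset E$, put $\sigma_J(x)=\min_{\|\lambda\|=1}\|\nabla g_J(x)^T\lambda\|$. By Łojasiewicz's inequality, there is $N\ge1$ such that
$$\sigma_J(x)+r(x)+\|g_J(x)\|\ge\|x\|^N$$
for all these $J$. Fix an even $k\ge3N+1$. Assume exactness for polynomials of degree at most $k$, and let $f\in C^k$ have a local minimum on $F$ at $0$. By (1.2),
$$f\ge-C(r+\|x\|^k). \tag{4.1}$$

It remains to treat points $x$ with $0<r(x)<\rho^k$, where $\rho=\|x\|$. Put $J=E\cup\{i\in I\mid g_i(x)\ge-\rho^{N+1}\}$. Then $\sigma_J(x)\ge\rho^N/2$, so $\sigma_J\ge\rho^N/4$ on $D(x,c\rho^N)$. Let $T=\rho^k/r(x)>1$ and solve
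$$\zeta'(\tau)=\nabla g_J(\zeta(\tau))^\dagger\, V_J(x),\qquad\zeta(1)=x,\qquad0\le\tau\le T,$$
where $\dagger$ denotes the pseudoinverse. As long as $\zeta$ stays in that ball,
$$\|\zeta'\|\le4r(x)\rho^{-N},\qquad\|\zeta''\|\le Cr(x)^2\rho^{-3N}.$$
Its length is therefore at most $4\rho^{k-N}=o(\rho^{N+1})$. So the solution exists on $[0,T]$, and the constraints outside $J$ remain negative.

Since $g_J(\zeta(\tau))=g_J(x)+(\tau-1)V_J(x)$, we have $V(\zeta(\tau))=\tau V(x)$. Thus $\theta=f\circ\zeta$ satisfies $\theta(0)\ge0$ and, by (4.1), $\theta(T)\ge-CTr(x)$. Linear interpolation gives
$$f(x)=\theta(1)\ge\frac{\theta(T)}T-\frac T2\max|\theta''|\ge-C\big(1+\rho^{k-3N}\big)r(x).$$
This proves exactness for $C^k$ objectives. The other implications are obvious. $\square$

We now return to the case left open in Section 2: one analytic constraint $h\le0$ or $h=0$, with $\nabla h(0)=0$ and with $H$ nonzero and positive semidefinite. For an equation, a negative semidefinite $H$ reduces to this case by a change of sign. The splitting lemma [2] gives analytic coordinates $x=(z,u)\in\mathbb R^p\times\mathbb R^q$ in which
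$$h=\|z\|^2-\varphi(u),\qquad\varphi(u)=O(\|u\|^3),\qquad p\ge1.$$
Here $q$ is the corank of $H$. The cubic part $\varphi_3$ of $\varphi$ is, up to sign and a linear change of variables, the cubic term of $h$ on $\ker H$. We call it *nondegenerate* if $\nabla\varphi_3(u)\ne0$ for all real $u\ne0$. Put
$$K=\{\varphi\ge0\},\qquad\Phi=|\varphi|+\|\nabla\varphi\|^2,\qquad\rho=\|u\|.$$

For $q=2$ we write $u=(s,t)$ and consider the following germs. When weights are indicated, $\varphi$ is weighted homogeneous of weight $1$, and $0$ is its only critical point.

| Type | $\varphi(s,t)$ | Weights of $s,t$ |
|---|---|---|
| $D_{\nu+1}$, $\nu\ge3$ | $s^2t+(-t)^\nu$ | $\frac{\nu-1}{2\nu},\ \frac1\nu$ |
| $D_\infty$ | $s^2t$ | |
| $E_6$ | $s^3+t^4$ | $\frac13,\ \frac14$ |
| $E_7$ | $s^3+st^3$ | $\frac13,\ \frac29$ |
| $E_8$ | $s^3+t^5$ | $\frac13,\ \frac15$ |

We treat $D_\infty$ as the case $\nu=\infty$, in which powers of $t$ with an infinite exponent are read as zero. The core of the classification is the next lemma.

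**Lemma 4.2** *Suppose that $\varphi$ is in the table, or that $q\ge2$ and $\varphi_3$ is nondegenerate and is not the product of a linear form and a definite quadratic form. Let $a:\mathbb R^q\to\mathbb R$ and $b:\mathbb R^q\to\mathbb R^p$ be analytic germs with $a(0)=0$ and*
$$a\ge\|b\|\sqrt\varphi\quad\text{on }K. \tag{4.2}$$
*Then at least one of the following holds:*

*(a) $a+C\Phi\ge c\|b\|^2$ near $0$, for some $C,c>0$;*

*(b) $\varphi$ is in the table, it is not of type $D_\infty$, and every monomial of $a$ has weight at least $1$.*

**Proof.** The germ $D_4$ has a nondegenerate cubic part of the required kind, so "type $D$" will mean $4\le\nu\le\infty$. Denote by $a_i$ the homogeneous part of degree $i$ of $a$.

*Step 1: the terms of low degree.* A ray on which $\varphi_3>0$ lies in $K$ near $0$. Hence $a_1\ge0$ on $\{\varphi_3>0\}$ and, by oddness, $a_1\varphi_3\ge0$ everywhere. We claim that $a_1=0$.

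- If $\varphi_3$ is nondegenerate and $a_1\ne0$, then $\varphi_3=a_1Q$ with $Q$ positive semidefinite. A nontrivial zero of $Q$ would be a critical point of $\varphi_3$. So $Q$ is definite, which is excluded.
- In type $D$, $a_1$ is a nonnegative multiple of $t$, and $K$ contains the half-axis $s=0$, $t<0$.
- In types $E_6,E_7,E_8$, $a_1$ is a nonnegative multiple of $s$, and $K$ contains a half-branch $s=-|t|^\theta$, with $\theta=\frac43,\frac32,\frac53$ respectively.

The claim follows in each case. On the rays just considered, (4.2) now gives $b(0)=0$ and $a_2\ge0$. Since $a_2$ is even and $\{\varphi_3\ne0\}$ is dense, $a_2$ is positive semidefinite. Let $L$ be its kernel.

*Step 2: (a) holds if $\nabla\varphi_3\ne0$ on $L\setminus\{0\}$.* For a unit vector $v\in L$, put $e=\nabla\varphi_3(v)/\|\nabla\varphi_3(v)\|$. There are $\Lambda,\tau_0>0$, independent of $v$, such that
$$\tau(v+\Lambda\tau e)\in K\quad\text{whenever }|\varphi_3(v)|<\tau<\tau_0.$$
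At this point $0\le a\le\tau^3a_3(v)+C\tau^4$. Letting $\tau\downarrow|\varphi_3(v)|$ and using homogeneity, we obtain
$$a_3\ge-C|\varphi_3|\quad\text{on }L. \tag{4.3}$$
(The estimate is trivial for unit vectors with $|\varphi_3(v)|\ge\tau_0$.)

Next, replace $v$ by $-v$ if necessary, so that $\varphi_3(v)\ge0$. At $\tau(v+\sqrt\tau e)$ we have $\varphi\ge c\tau^{7/2}$ and $a=O(\tau^3)$. Then (4.2) gives $b=O(\tau^{5/4})$ there. So the linear part of $b$ vanishes on $L$.

Now write $u=v+w$ with $v\in L$ and $w\in L^\perp$. By the last conclusion, by (4.3) and by the assumption of this step, respectively,
$$\|b\|\le C(\|w\|+\rho^2),$$
$$a\ge c\|w\|^2-C|\varphi|-C\rho^2\|w\|-C\rho^4,$$
$$\rho^2\le C(\|\nabla\varphi\|+\rho\|w\|).$$
Together with Young's inequality, these give $a+C\Phi\ge c(\|w\|^2+\rho^4)\ge c\|b\|^2$.

This settles the nondegenerate case. In types $D$ and $E$, the gradient of $\varphi_3$ vanishes exactly on $\{s=0\}$. It remains to consider $L=\{s=0\}$ and $L=\mathbb R^2$.

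*Step 3: (a) holds if $L=\{s=0\}$.* The equation $\partial_sa=0$ defines an analytic curve $s=\xi(t)=O(t^2)$. Let $\psi,\varphi_0,\varphi_1,b_0$ be the restrictions of $a,\varphi,\partial_s\varphi,b$ to this curve, and put $w=s-\xi(t)$. Then
$$\psi+cw^2\le a\le\psi+Cw^2,\qquad b=b_0+O(|w|),$$
$$\varphi=\varphi_0+\varphi_1w+O(\rho w^2),\qquad\partial_s\varphi=\varphi_1+O(\rho|w|).$$
Put $m=|\varphi_0|+\varphi_1^2$. For every $\varepsilon>0$, the last two relations give $m\le\varepsilon w^2+C_\varepsilon\Phi$ near $0$. So it is enough to prove the one-variable inequality
$$\psi+Cm\ge c\|b_0\|^2. \tag{4.4}$$

We first show that
$$\psi\ge-Cm. \tag{4.5}$$
If $\operatorname{ord}\varphi_0\ge2\operatorname{ord}\varphi_1$, the points with $w=\Lambda\varphi_1(t)$ lie in $K$ for a large fixed $\Lambda$, and (4.5) follows. Otherwise put $l=\operatorname{ord}\varphi_0<2\operatorname{ord}\varphi_1$. We claim that either $\varphi_0\ge0$, or $l$ is odd and $K$ contains, for every small $t\ne0$, a point $(s,t)$ with $w^2=o(|t|^{l-2})$.

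- For $E_6$, $\varphi_0=t^4+O(t^6)\ge0$.
- For $E_7$, $\operatorname{ord}\varphi_1=3$ and $\varphi_0=O(|t|^5)$, so $l=5$. Take $s=0$.
- For $E_8$, $l=5$. Take $s=|t|^{5/3}$.
- In type $D$, $\varphi_0=\xi^2t+(-t)^\nu$ and $\varphi_1=2\xi t$, so $l=\min\{2\operatorname{ord}\xi+1,\nu\}$. If $l$ is even, then $\varphi_0\ge0$. If $l$ is odd, take $s=|t|^{(\nu-1)/2}$, for which $w^2=O(|t|^{l-1})$.

If $\varphi_0\ge0$, then $\psi\ge0$. In the other case $\psi\ge0$ on the side where $\varphi_0>0$, and $\psi\ge-o(|t|^{l-2})$ on both sides. So if $\psi$ takes negative values near $0$, its order is odd and greater than $l-2$, hence at least $l$. This proves (4.5).

Suppose now that (4.4) fails for all constants. Then $j:=\operatorname{ord}b_0$ is finite and $j\ge1$. In view of (4.5),
$$\operatorname{ord}\psi>2j,\qquad\operatorname{ord}\varphi_0>2j,\qquad\operatorname{ord}\varphi_1>j.$$
For $t\ne0$ and $|w|\le|t|^{j+1/2}$ we have $\|b\|\ge c|t|^j$, so (4.2) gives
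$$\varphi\le C(|\psi|+w^2)^2\,t^{-2j}. \tag{4.6}$$
Taking $w=0$ gives $\varphi_0\le Ct^{2j+2}$, which excludes the odd order $2j+1$. Thus $\operatorname{ord}\varphi_0\ge2j+2$. Taking $w=\pm|t|^{j+1/2}$ then gives $\operatorname{ord}\varphi_1\ge j+2$. Hence $m=O(t^{2j+2})$, and (4.5) excludes the odd order $2j+1$ for $\psi$ as well. Returning to (4.6), we get
$$\varphi\le Ct^{2j+4}\quad\text{along every curve with }w=O(|t|^{j+1}).$$
This is false for $t>0$ in every case.

- For $E_6$ and $E_8$, take $w=0$.
- For $E_7$, the equality $\operatorname{ord}\varphi_1=3$ forces $j=1$. Take $s=t^2$, where $\varphi\ge t^5$.
- In type $D$, the bounds on $\varphi_1$ and $\varphi_0$ give $\xi=O(|t|^{j+1})$ and $\nu\ge2j+2$. Take $s=2t^{j+1}$, where $\varphi\ge3t^{2j+3}$.

So (4.4) holds.

*Step 4: $a_2=0$, type $E$.* Here and in Step 5, (4.2) gives $b=O(\rho^{3/2})$ on each ray where $\varphi_3>0$. Hence $b=O(\rho^2)$.

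The odd form $a_3$ is nonnegative on $\{s>0\}$, so $a_3=sQ$ with $Q$ positive semidefinite. Evaluating $a$ on the half-branch $s=-|t|^\theta$, where $1<\theta<2$, shows that $Q$ has no $t^2$ term. Therefore $a_3$ is a multiple of $s^3$.

For $E_6$ this gives (b). For $E_7$ the only remaining monomial of weight less than $1$ is $t^4$, and for $E_8$ they are $t^4$ and $st^3$. The coefficient of $t^4$ is nonnegative, because $K$ contains the positive $t$-axis.

If this coefficient is positive, Young's inequality gives
$$a\ge ct^4-C|s|^3,\qquad|s|^3\le C(|\varphi|+|t|^{9/2}).$$
Then $a+C|\varphi|\ge c\rho^4$, and (a) holds. If it is zero, then (b) holds. Indeed, for $E_8$ a term $st^3$ would be the part of $a$ of lowest weight, and so would be nonnegative on $K$. This is impossible because $(2,\pm1)\in K$.

*Step 5: $a_2=0$, type $D$.* Considering $\partial_s\varphi$ when $|s|\le|t|$ and $\partial_t\varphi$ when $|s|\ge|t|$, we see that
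$$s^2\rho^2\le C\Phi. \tag{4.7}$$
As before, $a_3=tQ$ with $Q$ positive semidefinite. Since $K$ contains the negative $t$-axis, $a_3=\lambda s^2t$ for some $\lambda\ge0$. So we can write
$$a=\lambda\varphi+\alpha(t)+\beta(t)s+O(s^2\rho^2),\qquad b=b_0(t)+O(|s|\rho),$$
where $\alpha=O(t^4)$ and now $b_0=b(0,\cdot)$.

For $t>0$ and $2t^{(\nu-1)/2}\le s\le t$, the values $\varphi(\pm s,t)$ lie between $\frac34s^2t$ and $\frac54s^2t$. Applying (4.2) at both points gives
$$|\beta|s+c\|b_0\|s\sqrt t\le\alpha+Cs^2t. \tag{4.8}$$
The smallest admissible $s$, together with $a(0,t)\ge0$ for $t<0$, shows that $\alpha\ge-C|t|^\nu$ on both sides of $0$.

Put $\omega=|\alpha|+|t|^\nu$ and take $s=2\sqrt{\omega/t}$ in (4.8). If $\omega\equiv0$, divide instead by $s$ and let $s\downarrow0$. We obtain
$$\beta^2\le C|t|\,\omega,\qquad\|b_0\|^2\le C\omega,$$
first for $t>0$ and then, by comparing orders, for all small $t$.

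If $\nu<\infty$ and $\operatorname{ord}\alpha\ge\nu$, then $\operatorname{ord}\beta\ge(\nu+1)/2$ and (b) holds. Otherwise $\alpha\ge0$ and $\omega\le2\alpha$. Since $\alpha$ is then zero or of even order, the bound on $\beta$ improves to $\beta^2\le Ct^2\alpha$. Thus $|\beta s|\le\alpha/2+Cs^2t^2$. By (4.7), we get $a\ge\alpha/2-C\Phi$ and $\|b\|^2\le C(\alpha+\Phi)$, which gives (a). $\square$

We can now prove the main result. Exactness for analytic, $C^\infty$ or $C^k$ objectives is unaffected by analytic changes of coordinates and by multiplying $h$ by a positive analytic function. Normal forms are understood up to these operations.

**Theorem 4.3** *Let $h$ be analytic near $0\in\mathbb R^n$, with $h(0)=0$, $\nabla h(0)=0$ and with $\nabla^2h(0)$ nonzero and positive semidefinite of corank $q$. Assume that $q\le2$ or that $\varphi_3$ is nondegenerate. For each of the constraints $h\le0$ and $h=0$, the following assertions are equivalent:*

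*(i) the penalty is exact at $0$ for analytic objectives;*

*(ii) the penalty is exact at $0$ for quadratic objectives;*

*(iii) $0$ is not a nearest point in $F$ to any other point of $\mathbb R^n$;*

*(iv) either $q=2$ and $h$ has the normal form $\|z\|^2-\varphi$ with $\varphi$ in the table, or $q\ge3$ and $\varphi_3$ is not the product of a linear form and a definite quadratic form.*

*Moreover, $0$ is exceptional if and only if (iv) holds and the type is not $D_\infty$. In that case the penalty is exact at $0$ for $C^k$ objectives for some finite $k$, and $k=4$ suffices when $\varphi_3$ is nondegenerate.*

**Proof.** (i) ⇒ (ii) is obvious.

(ii) ⇒ (iii) Suppose that $0$ is a nearest point to $y\ne0$. The objective $\|x-y\|^2$ has a nonzero gradient at $0$. Since $r=O(\|x\|^2)$, it cannot be penalized exactly.

(iii) ⇒ (iv) Assertion (iii) says that every $C^2$ function with a local minimum on $F$ at $0$ has zero gradient there. This property does not depend on the coordinates.

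If $\varphi_3=0$, the function $z_1+C\rho^2$ violates it. If $\varphi_3=\ell Q$ with $\ell\neq0$ linear and $Q$ positive definite, so does $\ell+C\rho^2$. This settles every case except $q=2$, $\varphi_3\ne0$. A nonzero real binary cubic either has a simple real linear factor or is a cube.

In the first case, the simple factor is tangent to a smooth branch of $\{\varphi=0\}$, which we take as $\{t=0\}$. Apply the splitting lemma with parameter $t$ to $\varphi/t$, and change the sign of $t$ if needed. This gives $\varphi=t(s^2+\theta(t))$ with $\theta=O(t^2)$. After reparametrizing $t$, and up to a positive factor that is absorbed by rescaling $z$, we obtain $s^2t$ or $s^2t\pm(-t)^\nu$ with $\nu\ge3$. The minus sign gives $K\subset\{t\ge0\}$, contrary to (iii).

In the second case, let $\varphi_3=s^3$. If one of the monomials $t^4,st^3,t^5$ occurs in $\varphi$, the first that occurs determines the real normal form, which is $s^3\pm t^4$, $s^3+st^3$ or $s^3+t^5$, respectively [2]. The form $s^3-t^4$ gives $K\subset\{s\ge0\}$, contrary to (iii). If none of them occurs, then
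$$\varphi=s^3(1+o(1))+O(s^2t^2+|s|t^4+t^6).$$
So $K\subset\{s+Ct^2\ge0\}$, again contrary to (iii).

(iv) ⇒ (i) Let $f$ be analytic, with $f(0)=0$ and $f\ge0$ on $F$. In particular, $f\ge0$ on $X:=\{h=0\}$. For either constraint it is enough to show that $f\ge-C|h|$. Write
$$f=f(0,u)+\langle b(u),z\rangle+O(\|z\|^2).$$
Minimizing over the spheres $\|z\|^2=\varphi(u)$ shows that $a:=f(0,\cdot)+C_0\varphi$ satisfies (4.2) for large $C_0$. We apply Lemma 4.2.

In case (a),
$$f\ge c\|b\|^2-\|b\|\|z\|-C(\Phi+\|z\|^2)\ge-C(\Phi+\|z\|^2)\ge-C(|h|+\|\nabla h\|^2),$$
and Lemma 2.1 concludes the argument.

In case (b), give $z$ the weight $1/2$, and denote by $\tau\cdot x$ the weighted dilations. By (4.2), $b(\tau\cdot u)=O(\tau^{1/2})$ for every $u$ in the open set $\{\varphi>0\}$. So all the monomials of $b$ have weight at least $1/2$, and those of $f$ have weight at least $1$.

For small $\tau>0$, the functions $f_\tau(x)=\tau^{-1}f(\tau\cdot x)$ are therefore uniformly Lipschitz on $D(0,2)$ and nonnegative on $X\cap D(0,2)$. Since $\nabla h\ne0$ away from $0$, compactness gives $d(x,X)\le C|h(x)|$ on the unit sphere. Hence $f_\tau\ge-C|h|$ on that sphere. As $h(\tau\cdot x)=\tau h(x)$, we get $f\ge-C|h|$ near $0$.

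It remains to prove the last assertions. An exceptional point satisfies (i), hence (iv). Conversely, assume (iv). The function $\varphi(u)\rho^{-1/2}$, extended by $0$, is of class $C^2$ and nonnegative on $F$. Where $z=0$ and $\varphi<0$, it equals $-\rho^{-1/2}r$. So the penalty is not exact for $C^2$ objectives, and $0\in\Sigma$ by Proposition 3.2.

If the type is not $D_\infty$, then $0$ is an isolated critical point of $h$. Hence
$$|h|+\|\nabla h\|^2\ge c\|x\|^k \tag{4.9}$$
for some even $k$, and for $k=4$ if $\varphi_3$ is nondegenerate. Let $f\in C^k$ have a local minimum on $F$ at $0$. Applying (i) to the polynomial in (1.2) and using (4.9), we obtain (2.2). Lemma 2.1 then gives exactness for $C^k$ objectives.

In type $D_\infty$, the set $F$ coincides with the $t$-axis near each point with $z=0$, $s=0$, $t<0$. At such a point $\nabla h=0$, so the objective $z_1$ is not penalized exactly. These points lie in $\Sigma$ and accumulate at $0$. By Theorem 3.3, the penalty is not exact at $0$ for $C^\infty$ objectives. $\square$

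**Remark 4.4** For $n=3$, the surfaces $z^2=\varphi$ in the table are known in real analytic geometry. Together with the germs having an indefinite Hessian, they are the singular surface germs in $\mathbb R^3$ on which every nonnegative analytic germ is a sum of squares. This is due to Ruiz [14], Fernando and Ruiz [11], and Fernando [9]. Their theorem gives (iv) ⇒ (i) for $n=3$, since a representation $f=\sum f_i^2+\lambda h$ yields an exact penalty. That route is closed in higher dimensions, because the sum of squares property fails on every germ of dimension at least three [10]. The proof above does not use these results.

**Remark 4.5** At all the points in Theorem 4.3, the Bouligand tangent cone to $F$ lies in $\{z=0\}$, while the linearized cone is $\mathbb R^n$. Thus even Guignard's condition fails. When (iv) holds and the type is not $D_\infty$, exact penalization, and with it the multiplier rule, nevertheless holds for every sufficiently smooth objective.

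The order of smoothness required cannot be bounded independently of the constraint.

**Corollary 4.6** *Let $k\ge2$ be even and let $h(z,s,t)=z^2-s^2t+t^{k+1}$. For each of the constraints $h\le0$ and $h=0$, the penalty is exact for $C^{k+2}$ objectives at every feasible point, but it is not exact for $C^k$ objectives at the origin.*

**Proof.** The origin is the only critical point of $h$, and it is of type $D_{\nu+1}$ with $\nu=k+1$. For $k=2$, the cubic part is nondegenerate. For $k\ge4$, relation (4.7) and the inequality $|t|^{k+2}\le|t||\varphi|+s^2t^2$ give (4.9) with exponent $k+2$. The proof of Theorem 4.3 now yields the first assertion.

For the second, take $f=s^2-(t^+)^{k+1/2}$, which is of class $C^k$. Feasible points with $t>0$ satisfy $s^2\ge t^k$, so $f\ge0$ on $F$ near $0$. At $(0,0,t)$ with $t>0$, however, $f=-t^{-1/2}r$. $\square$

The restriction on $q$ and $\varphi_3$ in Theorem 4.3 cannot simply be removed.

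**Example 4.7** Let $h=z^2-s^2t+t^3-w^6$ on $\mathbb R^4$. The origin is an isolated critical point of corank three, and $\varphi_3=s^2t-t^3$ is degenerate on $\mathbb R^3$.

Assertion (iii) holds. Indeed, $F$ contains the curves $(\pm\sqrt{\varphi(\tau u)},\tau u)$, for small $\tau>0$, whenever $\varphi_3(u)>0$. These directions $u$ positively span $\mathbb R^3$, and the first component has order $\tau^{3/2}$. So every $C^2$ function with a local minimum on $F$ at $0$ has zero gradient there.

Assertion (i) fails. On $F$ we have $|z|\le C\|(s,t)\|^{3/2}+|w|^3$. By Young's inequality, the polynomial
$$f=wz+s^2+t^2+C_1w^4$$
is nonnegative on $F$ for large $C_1$. On the curve $s=t=0$, $z=-(C_1+1)w^3$, we have $f=-w^4$ and $r=O(w^6)$.

## 5 Concluding remarks

For Lipschitz objectives, exact penalization is equivalent to the metric inequality. For $C^\infty$ objectives, it is equivalent to the averaged inequality except at isolated points. At those points, in the cases covered by Theorem 4.3, it is decided by the real singularity type of the constraint. Already for one polynomial constraint in $\mathbb R^3$, exactness at a point for the classes
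$$C^2,\ C^4,\ C^6,\ \dots,\ C^\infty,\ \text{analytic}$$
gives pairwise different constraint qualifications, by Corollary 4.6 and the type $D_\infty$.

The description of the exceptional points is not complete in general. We have not classified single constraints of corank at least three with degenerate cubic term, nor inequalities with zero Hessian. For several constraints, we have only the reduction to polynomial objectives in Theorem 4.1, under its independence assumption. The least order of smoothness needed for each singularity in the table also remains to be determined.
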